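\documentclass[10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}^*_{\mathcal{X}}}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\begin{document}

\title{Ties between Optimal Warping Paths require\\ about $11.44^n$ Quadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain and Schultz showed that the pairs of time series with more than one optimal warping path lie on finitely many zero sets of quadratic forms. For time series of length $n$, their list has about $33.97^n$ members, and they asked for the number $D^*$ of members that are really needed. We determine $D^*$ exactly for $d$-variate time series with $d \geq 4$. It is of order $\tau^{4n}/n^2$, where $\tau$ is the tribonacci constant and $\tau^4 \approx 11.44$. For all $d$, including the univariate case, we prove that $D^* = \tau^{4n-o(n)}$. The exact value rests on a construction: any two corner-free warping paths that separate only once are the only two optimal paths of some pair of four-variate time series. The same growth rates hold for the least degree of a non-zero polynomial that vanishes wherever uniqueness fails.
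\end{abstract}

\section{Introduction}

\subsection{Dynamic time warping}

Dynamic time warping (DTW) compares two time series by aligning their elements along a monotone lattice path of least cost \cite{Sakoe1978}. Many methods use this path and not only its cost. Averaging algorithms derive their updates from it \cite{Petitjean2011,Schultz2018}, and selective inference for the DTW distance conditions on it \cite{Duy2022}.

With squared error local costs, the cost of a fixed warping path is a quadratic form in the two time series. The space of all pairs of time series therefore splits into regions on which the optimal path is constant, separated by pieces of quadrics on which optimal paths tie.

\subsection{The problem of counting the ties}

Jain and Schultz \cite{Jain2017} proved that optimal warping paths are unique almost everywhere. They attach a quadric to each of the $D$ pairs of warping paths, namely the set on which the two paths have equal cost, and show that each quadric has measure zero. A tie between two paths matters only if no third path is cheaper. They therefore pose the open question of how many of the $D$ quadrics make up the set of ties between \emph{optimal} paths. This number $D^*$ measures how far their description of the exceptional set can be shortened.

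Two earlier results are close to this question. In an analysis of DTW barycenter averaging, Br\"uning et al.\ \cite[Observation 5]{Bruening2024} bound the number of realizable paths for lengths $m$ and $n$ by $\binom{m+n-2}{m-1}$ and then work with all pairs of such paths. For $m=n$ this leaves about $16^n$ quadrics. For acyclic networks with freely chosen arc weights, two paths can be the only two shortest paths if and only if they separate only once; see Doignon and Saito \cite[Proposition 4.2]{Doignon2022}. This criterion does not settle the matter for DTW, because the $mn$ local costs depend on only $d(m+n)$ numbers. We know of no earlier lower bound on $D^*$.

\subsection{Contributions}

We obtain the following results for $d$-variate time series.
\begin{enumerate}
\itemsep0em
\item For $d \geq 4$, the criterion for free weights carries over to corner-free warping paths of any length (Theorem \ref{thm:realize}).
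\item For $d \geq 4$, the number $D^*$ equals an explicit lattice path count (Theorem \ref{thm:exact}). For two time series of length $n$, it is $\Theta(\tau^{4n}/n^2)$ (Proposition \ref{prop:count}).
\item Already for univariate time series, $D^* \geq \tau^{4n}\exp(-O(n^{1/3}\log n))$ (Theorem \ref{thm:uni}).
\end{enumerate}
Thus the exponential growth rate of $D^*$ is $\tau^4$ in every dimension. For $d \leq 3$ we do not determine the exact value.

\section{Background}

This section fixes the notation, defines $D^*$, and introduces the objects that $D^*$ turns out to count.

\subsection{Time Series and Warping Paths}

Let $\cX = (\R^d)^m \times (\R^d)^n$ be the space of pairs $z=(x,y)$ of $d$-variate time series of lengths $m$ and $n$. The elements of the lattice $\cL_{m,n} = [m]\times[n]$ are called \emph{cells}. Cell $e=(i,j)$ lies in row $i$ and column $j$ and has cost $c_e = \|x_i-y_j\|^2$.

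A \emph{path} is a sequence of cells with \emph{horizontal} steps $(0,1)$, \emph{vertical} steps $(1,0)$, and \emph{diagonal} steps $(1,1)$. We identify a path with its set of cells. All cells except the first and the last are \emph{inner} cells. A \emph{warping path} leads from $(1,1)$ to $(m,n)$, and $\cP_{m,n}$ is the set of warping paths. The cost of a path $p$ is $C_p = \sum_{e \in p} c_e$. By $\cP_*(z)$ we denote the set of warping paths of least cost at $z$. As in \cite{Jain2017}, the \emph{multi optimal-path set} is
\[
\cN = \{ z \in \cX : |\cP_*(z)| > 1 \}.
\]
A \emph{tie form} is a quadratic form $f = C_p - C_q$ with distinct $p,q \in \cP_{m,n}$. Its zero set is $\cZ(f) = \{z \in \cX: f(z)=0\}$. The $D = \binom{|\cP_{m,n}|}{2}$ pairs of warping paths give zero sets that cover $\cN$. We make the question of \cite{Jain2017} precise as follows.

\begin{definition}
$D^* = D^*_d(m,n)$ is the least number of tie forms whose zero sets cover $\cN$.
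\end{definition}

\subsection{Compact Paths and Lenses}

A \emph{corner} of a path is an inner cell at which a horizontal and a vertical step meet. Deleting a corner leaves a path. A path without corners is \emph{compact}. The diagonal steps of a compact path cut it into \emph{blocks}, each contained in one row or one column. This is the decomposition into stars from the theory of warping graphs \cite{Jain2016}.

\begin{definition}
Two distinct compact warping paths $p$ and $q$ are \emph{adjacent} if $q$ arises from $p$ by replacing a subpath $p'$ with a path $q'$ that has the same end cells as $p'$ and no other cell in common with it. The unordered pair $\{p',q'\}$ is their \emph{lens}. By $\Lambda_{m,n}$ we denote the number of distinct lenses of adjacent paths in $\cL_{m,n}$.
\end{definition}

Figure \ref{fig:lens} shows examples. The tie form $C_p - C_q = C_{p'}-C_{q'}$ depends, up to sign, only on the lens. We call it a \emph{lens form}.

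\begin{figure}[t]
\[
\text{(a)}\ \begin{array}{|cccc|}\hline
\bullet & p & p & \cdot\\ \cdot & q & \cdot & p\\ \cdot & \cdot & q & p\\ \cdot & \cdot & \cdot & \bullet\\ \hline
\end{array}
\qquad
\text{(b)}\ \begin{array}{|cccc|}\hline
\bullet & p & \cdot & \cdot\\ \cdot & q & \bullet & \cdot\\ \cdot & \cdot & \cdot & \bullet\\ \cdot & \cdot & \cdot & \bullet\\ \hline
\end{array}
\qquad
\text{(c)}\ \begin{array}{|cccc|}\hline
\bullet & p & \cdot & \cdot\\ \cdot & q & \bullet & \cdot\\ \cdot & \cdot & p & q\\ \cdot & \cdot & \cdot & \bullet\\ \hline
\end{array}
\]
\caption{Pairs of compact warping paths $p$ and $q$ with common cells marked by $\bullet$. The pairs (a) and (b) are adjacent. The pair (c) is not.}
\label{fig:lens}
\end{figure}

\section{Results}

We begin with the construction of ties and derive the value of $D^*$ from it. We then turn to the growth of $D^*$ and to univariate time series. All proofs are in the appendix.

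\begin{theorem}\label{thm:realize}
Let $d \geq 4$ and let $p,q \in \cP_{m,n}$ be distinct and compact. There is a pair $z \in \cX$ with $\cP_*(z) = \{p,q\}$ if and only if $p$ and $q$ are adjacent.
\end{theorem}

With free weights one would make the cells of $p \cup q$ cheap and all others expensive. This is not available here. Zero cost on a cell forces $x_i=y_j$, and these equations can propagate along $p \cup q$ until both time series are constant. Our time series instead have very large costs on $p \cup q$, arranged on many scales so that every deviation costs still more.

By Theorem \ref{thm:realize}, no lens can be left out of a cover of $\cN$. The only other ties come from corners of cost zero.

\begin{theorem}\label{thm:exact}
Let $m,n \geq 4$. Then
\[
D^*_d(m,n) \leq \Lambda_{m,n} + mn - 4
\]
for all $d \geq 1$, with equality for all $d \geq 4$.
\end{theorem}

For example, $\cL_{4,4}$ has $63$ warping paths, so that $D = 1953$. Nine of these paths are compact, and they form $34$ lenses. Hence $D^* = 46$ for $d \geq 4$.

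To describe the growth, let $\tau = 1.8392\ldots$ be the real root of $t^3 = t^2+t+1$.

\begin{proposition}\label{prop:count}
$\Lambda_{n,n} = \Theta(\tau^{4n}/n^2)$. Consequently, $D^*_d(n,n) = \Theta(\tau^{4n}/n^2)$ for $d \geq 4$.
\end{proposition}

A second construction shows that low dimension saves at most a subexponential factor.

\begin{theorem}\label{thm:uni}
There is a constant $C$ such that for all $d \geq 1$ and $n \geq 4$,
\[
D^*_d(n,n) \geq \tau^{4n}\exp\bigl(-C\, n^{1/3}\log n\bigr).
\]
In particular, $D^*_d(n,n)^{1/n} \to \tau^4 = 11.4445\ldots$ for every $d$.
\end{theorem}

Admitting arbitrary polynomials in place of tie forms does not lead to a shorter description.

\begin{corollary}\label{cor:degree}
Let $m=n$. The least degree of a non-zero polynomial that vanishes on $\cN$ is $\tau^{4n-o(n)}$ for every $d$, and $\Theta(\tau^{4n}/n^2)$ for $d \geq 4$.
\end{corollary}

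Table \ref{tab:rates} compares the results with the earlier counts.

\begin{table}[t]
\centering
\small
\begin{tabular}{l|l|r}
quadrics & number & growth rate\\ \hline
&&\\[-2ex]
all pairs of warping paths \cite{Jain2017} & $\Theta\bigl((3+2\sqrt2)^{2n}/n\bigr)$ & $33.97$\\
all pairs of realizable paths \cite{Bruening2024} & $O(16^n/n)$ & $\leq 16$\\
$D^*$ for $d \geq 4$ & $\Lambda_{n,n}+n^2-4 = \Theta(\tau^{4n}/n^2)$ & $11.44$\\
$D^*$ for $d \leq 3$ & $\tau^{4n - O(n^{1/3}\log n)}$ & $11.44$
\end{tabular}
\caption{Numbers of quadrics for two time series of length $n$.}
\label{tab:rates}
\end{table}

\subsection{Discussion}

\subsubsection{The Exceptional Set}

A plot for time series of length three led Jain and Schultz to suggest that ties between optimal paths can form a much smaller set than ties between arbitrary paths. In terms of quadrics this is true by an exponential factor: $D^*/D = (0.3368\ldots+o(1))^n$ in every dimension.

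The remaining quadrics matter for learning. Near a pair with $\cP_*(z)=\{p,q\}$, the squared DTW distance is $\min\{C_p,C_q\}$. As a function on $\cX$, it is not differentiable at the nearby regular points of $\cZ(C_p-C_q)$. So every lens that we construct contributes a hypersurface on which the gradient jumps.

\subsubsection{Comments}

\begin{remark}\em
The fourth coordinate in Theorem \ref{thm:realize} has a single purpose. We place some of the elements of a time series so that any two of them span an edge of their convex hull. As for cyclic polytopes \cite{Gale1963}, this is possible in $\R^4$ for any number of points, whereas in $\R^3$ it is not. We do not know whether Theorem \ref{thm:realize} or the equality in Theorem \ref{thm:exact} holds for $d \leq 3$.
\end{remark}

\begin{remark}\em
The proofs borrow three further ideas. Certifying a shortest path by a packing of cuts is classical duality \cite{Fulkerson1968}. The count of lenses adapts the cycle lemma \cite{Dvoretzky1947}. Steering a warping path by large separator values is common in hardness proofs for DTW \cite{Bringmann2015}.
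\end{remark}

\section{Conclusion}

From dimension four on, the quadrics needed to cover the multi optimal-path set are exactly those of the lenses and of $mn-4$ single cells. In every dimension their number grows at the rate $\tau^4$. The description in \cite{Jain2017} can therefore be shortened from about $33.97^n$ to about $11.44^n$ quadrics and no further. The exact value of $D^*$ in dimensions one to three remains open.

\appendix
\section{Proofs}

Section \ref{sec:prelim} collects basic facts. Section \ref{sec:realize} proves Theorem \ref{thm:realize}, and Section \ref{sec:exact} proves Theorem \ref{thm:exact}. Section \ref{sec:count} counts lenses, and Section \ref{sec:uni} treats univariate time series.

\subsection{Preliminaries}\label{sec:prelim}

A \emph{line} is a row or a column. For a line $v$, we write $z_v$ for the corresponding element $x_i$ or $y_j$. If one of the lines $u,v$ is a row and the other a column, then $c(u,v) = \|z_u-z_v\|^2$ is the cost of the cell in which they cross.

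A warping path meets every line in a non-empty interval. An inner cell that shares both its row and its column with other cells of the path is a corner. Hence:
\begin{itemize}
\item[(F)] Every inner cell of a compact warping path $p$ lies on a line that contains no other cell of $p$. In particular, no other warping path is a subset of $p$.
\end{itemize}

Let $\first_p(i)$ and $\last_p(i)$ be the first and the last column that a warping path $p$ visits in row $i$. A cell $(i,j)$ is \emph{above} $p$ if $j > \last_p(i)$ and \emph{below} $p$ if $j < \first_p(i)$. Equivalently, $i$ is smaller, respectively larger, than all rows that $p$ visits in column $j$. Since $\first_p(i+1)-\last_p(i) \in \{0,1\}$, no step joins a cell above $p$ and a cell below $p$.

\begin{lemma}\label{lem:concat}
Let $(x^1,y^1), \ldots, (x^K,y^K)$ be pairs of time series. Add $kM$ to the first coordinate of all elements of the $k$-th pair, and concatenate the results to one pair $z$. For large $M$, the optimal paths of $z$ are exactly the paths obtained by joining optimal paths of the $K$ pairs by diagonal steps.
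\end{lemma}

\begin{proof}
The cost of a cell whose row and column come from the same pair does not depend on $M$. All other costs tend to infinity. So an optimal path stays within the $K$ diagonal rectangles and crosses each of them from its first to its last cell.
\end{proof}

Applying Lemma \ref{lem:concat} with one pair per block shows that every compact warping path is the unique optimal path of some $z$, for every $d$. In particular, every lens form takes both signs.

\begin{lemma}\label{lem:exchange}
If $z \in \cN$ and all paths in $\cP_*(z)$ are compact, then $\cP_*(z)$ contains two adjacent paths.
\end{lemma}

\begin{proof}
Take distinct $p,r \in \cP_*(z)$. Their subpaths from the cell where they first separate to the cell where they next meet have equal cost, by optimality. Replacing the subpath of $p$ with that of $r$ gives an optimal path $q$. It is compact by assumption and hence adjacent to $p$.
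\end{proof}

\subsection{Proof of Theorem \ref{thm:realize}}\label{sec:realize}

Necessity is Lemma \ref{lem:exchange}. For sufficiency, let $p$ and $q$ be adjacent. It is enough to treat $d=4$. Cutting $p$ and $q$ at their common diagonal steps leaves one piece that contains the lens, while all other pieces are single blocks. By Lemma \ref{lem:concat} we may therefore assume that \emph{$p$ and $q$ have no common diagonal step}. Since paths cannot change sides without meeting, we may name them so that the cells of $p \setminus q$ are above $q$ and the cells of $q \setminus p$ are below $p$.

We first orient the cells of $p \cup q$. We then give a condition on the costs that implies $\cP_*(z)=\{p,q\}$, and finally satisfy this condition in $\R^4$.

\subsubsection*{Step 1: Orientation}

Call the inner cells of $p$ and $q$ \emph{edges}. For each edge $e$, choose one of its two lines as the \emph{head} so that the following holds: if $e \in p$, the head contains no other cell of $p$, and if $e \in q$, it contains no other cell of $q$. If $e$ belongs to only one path, this is possible by (F). If $e$ belongs to both, it is incident with a common step, which is horizontal or vertical. By compactness we can take the column of $e$ in the first case and its row in the second. The other line of $e$ is its \emph{tail} and is called a \emph{parent} of the head.

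A line has at most two parents. Call it a \emph{sink} if it has two, and a \emph{root} if it has none. A sink contains no cells of $p \cup q$ besides the two edges of which it is the head. So a sink is not a parent.

\begin{lemma}\label{lem:forest}
The parent relation makes the non-sinks a rooted forest.
\end{lemma}

\begin{proof}
We have to exclude a cycle of edges directed from tail to head. The head of a common edge lies on no other edge, so the cycle has no common edge. By the choice of heads, its edges alternate between $p \setminus q$ and $q \setminus p$. Its lines alternate between rows and columns. Hence either all its columns are entered through $p \setminus q$ and left through $q \setminus p$, or all are passed the other way round. Within a column, the cells of $p \setminus q$ have smaller row indices than those of $q$. So the row index changes strictly monotonically along the cycle, which is impossible.
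\end{proof}

\subsubsection*{Step 2: A certificate}

A line is \emph{split} if it contains no cell of $p \cap q$. We define two kinds of \emph{gates}.
\begin{itemize}
\itemsep0em
\item On a split line $v$, the paths $p$ and $q$ occupy disjoint intervals. The gate $G_v$ is the shortest interval of $v$ that meets both.
\item A \emph{diagonal gate} is a set $\{(i,j),(i+1,j+1)\}$ with one cell in $p \setminus q$ and the other in $q \setminus p$.
\end{itemize}
Each gate contains exactly one cell of $p$, exactly one cell of $q$, and no cell of $p \cap q$. If a step joins a cell of $p \setminus q$ and a cell of $q \setminus p$, then these two cells form a gate.

\begin{lemma}\label{lem:gates}
A warping path $r$ with no cell above $p$ and no cell below $q$ contains $p \cap q$ and meets every gate.
\end{lemma}

\begin{proof}
We claim that $\first_r(i) \leq \first_p(i)$ for every row $i$. This is clear for $i=1$. If $p$ enters row $i$ diagonally, then
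\[
\first_r(i) \leq \last_r(i-1)+1 \leq \last_p(i-1)+1 = \first_p(i).
\]
If $p$ enters vertically, it has only one cell in row $i$, and $\first_r(i) \leq \last_r(i) \leq \last_p(i) = \first_p(i)$. Symmetrically, $\last_r(i) \geq \last_q(i)$. The common cells in row $i$ have columns in $[\first_p(i), \last_q(i)]$, so they belong to $r$. If row $i$ is split, its gate has the columns $[\last_q(i),\first_p(i)]$, so $r$ meets it. Gates of columns follow by transposition.

Now consider a diagonal gate. Up to transposition, $(i,j) \in p \setminus q$ and $(i+1,j+1) \in q \setminus p$. The second cell is below $p$, so $\first_p(i+1) \geq j+2$ and $(i,j+1) \in p$. Likewise $(i+1,j) \in q$. By compactness, $p$ and $q$ have no further cells in columns $j$ and $j+1$. Within these columns $r$ is thus confined to rows $i$ and $i+1$. Its step from column $j$ to column $j+1$ starts at $(i,j)$ or ends at $(i+1,j+1)$.
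\end{proof}

For an edge $e$ with tail $u$, put $\theta_e = 1$ if $u$ is split and $e \in G_u$, and put $\theta_e=0$ otherwise. Let $\kappa_e$ be the number of diagonal gates that contain $e$.

\begin{lemma}\label{lem:certificate}
Let $z \in \cX$, and let a weight $w_v>0$ be given for each line $v$. Let $a_v$ be the maximum of $w_v$ and the costs of the edges with head $v$. Suppose that
\begin{align}
c_e &= w_v + \theta_e w_u + \kappa_e && \text{for each edge $e$ with head $v$ and tail $u$,} \label{eq:on}\\
c(u,v) &> a_u + a_v && \text{whenever $u$ and $v$ cross outside $p \cup q$.} \label{eq:off}
\end{align}
Then $\cP_*(z) = \{p,q\}$.
\end{lemma}

\begin{proof}
Let $r$ be optimal, and suppose that $r$ has a cell above $p$. Then $r$ has a subpath $r'$ from a cell $e \in p$ to a cell $e' \in p$ that has inner cells, all of them above $p$. These cells are outside $p \cup q$. Let $p'$ be the subpath of $p$ from $e$ to $e'$. The heads of the inner cells of $p'$ are distinct lines that contain neither $e$ nor $e'$. So $r'$ meets each of them in an inner cell. By \eqref{eq:off}, the inner cells of $r'$ cost more than the sum of $a_v$ over these heads, and this sum is at least the cost of the inner cells of $p'$. This contradicts optimality. In the same way, $r$ has no cell below $q$, and Lemma \ref{lem:gates} applies.

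Give $G_v$ the weight $w_v$ and each diagonal gate the weight $1$. Let $W$ be the total weight of all gates, and let the \emph{load} of a cell be the total weight of the gates containing it. If an edge lies on only one of the two paths, then its head $v$ is split and the edge lies in $G_v$. By \eqref{eq:on}, its cost equals its load. By \eqref{eq:off}, a cell outside $p \cup q$ costs more than its load. Therefore
\[
C_r \geq \sum_{e \in p \cap q} c_e + W = C_p = C_q .
\]
So $p$ and $q$ are optimal and equality holds. Equality forces $r \subseteq p \cup q$ and forces $r$ to meet each gate only once. Then $r$ has no step between $p \setminus q$ and $q \setminus p$. As there is only one lens, $r \subseteq p$ or $r \subseteq q$. By (F), $r \in \{p,q\}$.
\end{proof}

\subsubsection*{Step 3: Placing the forest}

Choose distinct numbers $t_v>0$ for the non-sinks such that for each non-sink $v$ with parent $\pi$,
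\begin{equation}\label{eq:times}
t_v - t_\pi > 1 \qquad\text{and}\qquad t_v - t_u < 1 \ \text{ for all non-sinks $u$ with } t_u > t_\pi .
\end{equation}
By Lemma \ref{lem:forest} this can be done by increasing depth, using the interval $(k,k+1)$ for depth $k$. The roots receive arbitrary distinct numbers in $(0,1)$. If $\pi$ has depth $k$, let $t^+$ be the next larger number used at depth $k$, or $k+1$ if there is none. The children of $\pi$ receive distinct numbers in $(t_\pi+1,t^++1)$.

For parameters $\lambda>0$ and $\eta \geq 0$, define the curves
\[
\alpha(t) = e^{\lambda t}\,\bigl(1,\ t,\ t^2,\ \eta t^3\bigr), \qquad
\beta(s) = e^{\lambda s}\,\bigl(s^2-1,\ -2s,\ 1,\ -\eta s^3\bigr).
\]
For a non-sink $v$, put $z_v = \alpha(t_v)$ if $v$ is a row and $z_v=\beta(t_v)$ if $v$ is a column. Put $w_v=1$ for roots. For all other non-sinks, define $w_v$ recursively by \eqref{eq:on}.

First let $\eta=0$ and $\lambda \to \infty$. Write $r_v = e^{\lambda t_v}$ and $k(u,v) = (t_u-t_v)^2-1$. Then $\|z_v\| = \Theta(r_v)$, and for a row and a column we have
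\[
\langle z_u,z_v\rangle = r_u r_v\, k(u,v).
\]
If $v$ has parent $\pi$, then $r_\pi = o(r_v)$. By induction on the depth, $w_v$ is positive and of order $r_v^2$, and $a_v = c(v,\pi)$. For roots, $a_v = 1$. In both cases $a_v = O(r_v^2)$.

We verify \eqref{eq:off} for non-sinks $u,v$ with $t_u<t_v$. If $v$ is a root, then $c(u,v) = \Theta(r_v^2)$ exceeds $a_u+a_v = O(r_u^2)$. Otherwise $v$ has a parent $\pi \neq u$. With $\bar r = \max\{r_u,r_\pi\} = o(r_v)$ we get
\[
c(u,v) - a_v - a_u = 2r_v\bigl(r_\pi k(\pi,v) - r_u k(u,v)\bigr) + O(\bar r^{\,2}).
\]
If $t_u<t_\pi$, the first term in the bracket dominates, and $k(\pi,v)>0$ by \eqref{eq:times}. If $t_\pi<t_u<t_v$, the second term dominates, and $k(u,v)<0$ by \eqref{eq:times}. In both cases the right-hand side is positive and of order $r_v \bar r$.

Fix $\lambda$ so large that all these inequalities hold and all weights are positive. By continuity, this remains true for all sufficiently small $\eta>0$.

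\subsubsection*{Step 4: Placing the sinks}

Let $v$ be a sink with parents $\pi$ and $\pi'$. Let $H(t) = h_0+h_1t+h_2t^2+h_3t^3$ agree with $e^{-\lambda t}$ in value and first derivative at $t_\pi$ and $t_{\pi'}$. The remainder formula of Hermite interpolation gives, for each $t \in \R$, a number $\xi$ with
\[
e^{-\lambda t} - H(t) = \frac{\lambda^4 e^{-\lambda \xi}}{24}\,(t-t_\pi)^2(t-t_{\pi'})^2 .
\]
Hence $e^{\lambda t}H(t) \leq 1$, with equality exactly at $t_\pi$ and $t_{\pi'}$. Moreover $h_3<0$, because $h_3$ is a third divided difference of $e^{-\lambda t}$. Define
\[
\nu_v = \begin{cases}
(h_0,\ h_1,\ h_2,\ h_3/\eta) & \text{if $v$ is a column},\\
(h_2,\ -h_1/2,\ h_0+h_2,\ -h_3/\eta) & \text{if $v$ is a row}.
\end{cases}
\]
For every non-sink $u$ that crosses $v$ we have $\langle \nu_v,z_u\rangle = e^{\lambda t_u}H(t_u)$. Therefore
\begin{equation}\label{eq:support}
\langle \nu_v,z_\pi\rangle = \langle \nu_v,z_{\pi'}\rangle = 1 > \langle \nu_v,z_u\rangle \qquad \text{if } u \neq \pi,\pi'.
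\end{equation}
The polynomials $H$ do not depend on $\eta$. For a row sink $u$ and a column sink $v$, the last coordinates of $\nu_u$ and $\nu_v$ have opposite signs and are of order $1/\eta$. Fix $\eta>0$ so small that Step 3 applies and $\langle \nu_u,\nu_v\rangle<0$ for all such pairs.

Let $e$ and $e'$ be the edges with head $v$ and tails $\pi$ and $\pi'$. The equation
\[
\|\zeta-z_\pi\|^2 - \theta_e w_\pi - \kappa_e = \|\zeta-z_{\pi'}\|^2 - \theta_{e'} w_{\pi'} - \kappa_{e'}
\]
in $\zeta \in \R^4$ describes a hyperplane with normal $z_\pi - z_{\pi'} \neq 0$. By \eqref{eq:support}, $\nu_v$ is parallel to it. Fix a point $b_v$ of the hyperplane and put $z_v = b_v + M\nu_v$, with the same $M$ for all sinks. Let $w_v$ be the common value of the two sides at $\zeta=z_v$. Now \eqref{eq:on} holds for all edges.

Let $M \to \infty$. For each sink $v$, the weight $w_v$ becomes positive, and
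\[
a_v = c(v,\pi) + O(1) = M^2\|\nu_v\|^2 + O(M).
\]
If a line $u$ crosses $v$ outside $p \cup q$, then
\[
c(u,v)-a_u-a_v = \begin{cases}
2M\langle \nu_v, z_\pi - z_u\rangle + O(1) & \text{if $u$ is not a sink},\\
-2M^2\langle \nu_u,\nu_v\rangle + O(M) & \text{if $u$ is a sink}.
\end{cases}
\]
Both expressions tend to $+\infty$. So \eqref{eq:off} holds for large $M$, and Lemma \ref{lem:certificate} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

The forms $c_e$ are linearly independent, as their mixed terms show. A tie form has coefficients $0,\pm1$ with respect to them, so proportional tie forms agree up to sign.

A lens form determines its lens. Indeed, both sides of a lens have inner cells, because a detour around a single step has a corner. The signs of the coefficients identify the two sets of inner cells. The six differences of two distinct steps are distinct, so the first inner cells of the two sides determine their common predecessor. The same holds at the other end.

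Call a tie form $f$ \emph{essential} if there is a $z \in \cN$ at which $\pm f$ are the only vanishing tie forms. Every cover of $\cN$ uses every essential form, up to sign.

\begin{lemma}\label{lem:essential}
Let $p,q$ be adjacent with $\cP_*(z)=\{p,q\}$ for some $z$, and suppose that $f = C_p-C_q$ has rank at least three. Then $f$ is irreducible, divides every polynomial that vanishes on $\cN$, and is essential. The rank condition always holds if $d \geq 2$.
\end{lemma}

\begin{proof}
The form $f$ is a sum of $d$ copies of an indefinite form in disjoint sets of variables, so its rank is at least $2d$. A form of rank at least three is not a product of linear forms and is thus irreducible.

Let $U$ be an open neighborhood of $z$ on which all other paths cost more than $p$ and $q$. Then $U \cap \cZ(f) \subseteq \cN$. In suitable linear coordinates $f = uv+h(w)$, where $h \neq 0$ is a form in the remaining variables $w$. The set $U \cap \cZ(f)$ contains a point with $(u,v) \neq (0,0)$, since $(\varepsilon,0,w)$ is a zero whenever $(0,0,w)$ is. By symmetry, assume $u \neq 0$ at this point.

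Suppose that a polynomial $g$ vanishes on $U \cap \cZ(f)$. Then the rational function $g(u,-h(w)/u,w)$ vanishes on an open set, hence identically. Division by $f$ with respect to $v$ shows that $f$ divides $u^Ng$ for some $N$. So $f$ divides $g$.

The product of all tie forms other than $\pm f$ is not divisible by $f$. It is therefore non-zero at some point of $U \cap \cZ(f)$, and $f$ is essential.
\end{proof}

Let $m,n \geq 4$ and $\cK = \cL_{m,n} \setminus \{(1,1),(2,2),(m-1,n-1),(m,n)\}$, so that $|\cK| = mn-4$.

\begin{lemma}\label{lem:corner}
For every $d$ and every $e \in \cK$, the form $c_e$ is an essential tie form.
\end{lemma}

\begin{proof}
Let $e=(i,j)$. Up to transposition, we have $e = (1,2)$, or $e=(m-1,n)$, or both $i \leq m-2$ and $j \geq 3$. Let $B$ consist of the cells $(1,1),\ldots,(1,j-1)$ if $i=1$, and of the cell $(i,j-1)$ otherwise. Let $B'$ consist of the cells $(i+1,n),\ldots,(m,n)$ if $j=n$, and of the cell $(i+1,j)$ otherwise. In each case, $B$ starts at $(1,1)$ or avoids the first row and column, and $B'$ ends at $(m,n)$ or avoids the last row and column. So some compact warping path $p$ has $B$ and $B'$ as consecutive blocks. For $q = p \cup \{e\}$ we have $C_q-C_p=c_e$.

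Consider the rectangle spanned by $B \cup B'$, and use only the first coordinate. Put $x_i=y_j=0$. Give the columns of $B$ the value $-1$ and the rows of $B'$ the value $1$. A cell costs $0$, $1$, or $4$ according as it lies on none, one, or two of these $|B|+|B'|$ lines. A path through the rectangle visits all these lines. It therefore costs at least $|B|+|B'|$, with equality exactly for $B \cup B'$ and $B \cup \{e\} \cup B'$. Lemma \ref{lem:concat} yields a pair $z$ with $x_i=y_j$ and $\cP_*(z)=\{p,q\}$.

It follows that $\cN$ contains a non-empty open subset of the subspace $x_i=y_j$. On this subspace, the forms $c_{e'}$ with $e' \neq e$ still have distinct mixed terms. So no tie form other than $\pm c_e$ vanishes identically there, and $c_e$ is essential.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $z \in \cN$. If all optimal paths are compact, then a lens form vanishes at $z$ by Lemma \ref{lem:exchange}. Otherwise some optimal path has a corner. If $(2,2)$ is a corner, then so is its predecessor $(1,2)$ or $(2,1)$, and the situation at $(m-1,n-1)$ is symmetric. So the path has a corner $e \in \cK$. Since $e$ can be deleted, optimality gives $c_e(z)=0$.

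Thus the $\Lambda_{m,n}$ lens forms and the $mn-4$ forms $c_e$ with $e \in \cK$ cover $\cN$. They are distinct up to sign. For $d \geq 4$ all of them are essential, by Theorem \ref{thm:realize} and Lemmas \ref{lem:essential} and \ref{lem:corner}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}\label{sec:count}

Let $R_{a,b}$ be the number of compact paths in $\cP_{a,b}$, and let $\rho=1/\tau$, so that $\rho+\rho^2+\rho^3=1$. A block is given by its size $(a,b)$, where $\min\{a,b\}=1$. The numbers $\rho^{a+b}$ form a probability distribution on the block sizes, because their sum is $\rho^2(1+\rho)/(1-\rho)=1$. Let $S_k$ be the sum of $k$ independent block sizes. Then
\begin{equation}\label{eq:renewal}
R_{a,b}\,\rho^{a+b} = \sum_{k \geq 1} \Pr\bigl(S_k=(a,b)\bigr).
\end{equation}

\begin{lemma}\label{lem:R}
There are constants $c_1,c_2>0$ such that $R_{a,b} \leq c_2\,\tau^{a+b}/\sqrt{a}$ for all $a,b \geq 1$, and $R_{a,b} \geq c_1\,\tau^{a+b}/\sqrt{a+b}$ if $|a-b| \leq 2\sqrt{a+b}$.
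\end{lemma}

\begin{proof}
We use the local limit theorem \cite[Theorem 22.1]{Bhattacharya1976} in the following form. Suppose that a distribution on $\mathbb{Z}^2$ has finite second moments and mean $\mu$, and that the differences of its support points generate $\mathbb{Z}^2$. Let $\varphi$ be the centered normal density with the same covariance. Then
\[
\sup_{s \in \mathbb{Z}^2}\ \Bigl(1+\frac{\|s-k\mu\|^2}{k}\Bigr)\,\Bigl|\,k\Pr(S_k=s) - \varphi\Bigl(\frac{s-k\mu}{\sqrt k}\Bigr)\Bigr| \longrightarrow 0 \qquad (k \to \infty).
\]
Our distribution has geometric tails, its support contains $(1,1)$, $(1,2)$, and $(2,1)$, and its mean has the form $(\mu_0,\mu_0)$. Hence the $k$-th term of \eqref{eq:renewal} is $O\bigl(1/(k+(a-k\mu_0)^2)\bigr)$. The terms with $k<a/(2\mu_0)$ sum to $O(1/a)$, and the others sum to $O(1/\sqrt a)$.

If $|a-b| \leq 2\sqrt{a+b}$ and $a+b$ is large, then each term with $|k-(a+b)/(2\mu_0)| \leq \sqrt{a+b}$ is $\Omega(1/(a+b))$. The finitely many remaining cases follow from $R_{a,b} \geq 1$.
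\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
\emph{Lower bound.} Let $p,q \in \cP_{n,n}$ be compact. Repeat each of them periodically in both directions, joining the copies by diagonal steps. This gives infinite compact paths $P$ and $Q$. Shift $P$ horizontally so that
\[
\min_i\, \bigl(\first_P(i)-\last_Q(i)\bigr) = 1.
\]
Then $P$ and $Q$ are disjoint. Let $i \in [n]$ be the first row that attains the minimum, and let $j=\last_Q(i)$. Let $P'$ be the part of $P$ from $(i,j+1)$ to $(i+n,j+n+1)$, and let $Q'$ be the part of $Q$ from $(i,j)$ to $(i+n,j+n)$. The paths
\begin{align*}
&(i-1,j-1),\ (i-1,j),\ P',\ (i+n+1,j+n+2),\\
&(i-1,j-1),\ Q',\ (i+n+1,j+n+1),\ (i+n+1,j+n+2)
\end{align*}
are compact and share only their end cells. Translate them to start at $(1,1)$, and continue both by a diagonal and a vertical step. This gives adjacent paths in $\cL_{n+5,n+5}$. Their lens contains a full period of $P$ and of $Q$, so together with $i$ it determines $p$ and $q$. By Lemma \ref{lem:R},
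\[
\Lambda_{n+5,n+5} \geq R_{n,n}^2/n = \Omega(\tau^{4n}/n^2).
\]

\emph{Upper bound.} Up to translation, a lens that spans $a$ rows and $b$ columns is a pair of distinct compact paths $p,q \in \cP_{a,b}$ that share only their end cells, with $p$ the upper one. Let $L_{a,b}$ be the number of such pairs.

For any two compact paths in $\cP_{a,b}$, call $i \in [a-1]$ a \emph{joint} if both pass diagonally from row $i$ to row $i+1$. Cutting at all $k-1$ joints gives $k$ strips, each a pair of compact paths of equal height. Rotating the list of strips cyclically and rejoining them by diagonal steps gives a pair of compact paths in $\cP_{a,b}$, whose strips are the rotated list.

Let $\delta_l$ be the width of the first path minus the width of the second in strip $l$. For a lens, $\delta_1+\dots+\delta_l$ is positive for $1 \leq l<k$ and zero for $l=k$. After a rotation, the original starting point is therefore the unique cyclic position with the least partial sum. So the rotated pair determines both the lens and the rotation. It follows that at most $10R_{a,b}^2/a$ lenses have more than $(a-1)/10$ joints.

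For the other lenses, generate two independent infinite compact paths from random blocks. A block known to have height at least $h$ has height exactly $h$ with probability $\rho^2/(1-\rho)>1-\rho$ if $h=1$, and with probability $1-\rho$ if $h \geq 2$. Given the types of the steps between earlier rows, each $i$ is thus a joint with probability at least $(1-\rho)^2>1/5$. The number of joints in $[a-1]$ dominates a binomial variable with parameters $a-1$ and $1/5$. By Hoeffding's inequality, it is at most $(a-1)/10$ with probability at most $e^{-(a-1)/50}$. The events that the two random paths begin with the blocks of given compact $p,q \in \cP_{a,b}$ are disjoint and have probability $\rho^{2(a+b)}$ each. Hence
\[
L_{a,b} \leq \frac{10R_{a,b}^2}{a} + \tau^{2(a+b)}e^{-(a-1)/50} = O\bigl(\tau^{2(a+b)}/a^2\bigr).
\]
Summing over all sizes and positions, and using $n/a \leq n-a+1$, we obtain
\[
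\Lambda_{n,n} \leq \sum_{a,b \leq n}(n-a+1)(n-b+1)L_{a,b}
= O\Bigl(\frac{\tau^{4n}}{n^2}\sum_{i,j \geq 0}(i+1)^3(j+1)\rho^{2(i+j)}\Bigr) = O\Bigl(\frac{\tau^{4n}}{n^2}\Bigr).
\]
The statement about $D^*$ follows from Theorem \ref{thm:exact}.
\end{proof}

\subsection{Univariate Time Series}\label{sec:uni}

The first lemma shows that optimal paths can be prescribed independently along a chain of univariate time series. We then wind such a chain into a single lens.

\begin{lemma}\label{lem:chain}
Let $r_t \in \cP_{\ell_t,\ell_{t+1}}$ be compact for $t=1,\ldots,T-1$. There are univariate time series $Z_1,\ldots,Z_T$ of lengths $\ell_1,\ldots,\ell_T$ such that $\cP_*(Z_t,Z_{t+1})=\{r_t\}$ for all $t<T$.
\end{lemma}

\begin{proof}
We build strictly increasing time series, starting with an arbitrary one as $Z_1$. Given $Z_t$, consider a block of $r_t$ and call the value of its first row its \emph{base}. Give the first column of the block this value. Give any further columns of the block increasing values that are larger than its base and smaller than the base of the next block, if there is one. This defines $Z_{t+1}$. At the end, replace the $k$-th smallest of all distinct values by $2^k$. Now the base of each block of $r_t$ is at least twice every value in an earlier block of $r_t$.

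Fix $t$. For a line $v$, let $b_v$ be the base of the block that meets $v$, and put $a_v=(z_v-b_v)^2$. Every cell of a block lies on the first row or the first column of that block, and these two lines have $a_v=0$. Hence $c(u,v)=a_u+a_v$ on $r_t$, and $C_{r_t}=\sum_v a_v$. The lines $u,v$ of a cell outside $r_t$ belong to different blocks, say $u$ to the earlier one. Then
\[
z_v-z_u = (z_v-b_v)+(b_v-z_u) \geq \sqrt{a_v}+z_u > \sqrt{a_v}+\sqrt{a_u},
\]
and so $c(u,v)>a_u+a_v$. Any other warping path visits every line and, by (F), has a cell outside $r_t$. It therefore costs more than $\sum_v a_v$.
\end{proof}

\begin{lemma}\label{lem:wind}
Let $K \geq 3$ and $\ell_1,\ldots,\ell_{2K-1} \geq 1$. Put
\[
m' = K+2+\sum_{t \text{ even}}\ell_t, \qquad n' = K+3+\sum_{t \text{ odd}}\ell_t .
\]
If $m',n'<n$, then for every $d$ at least $\prod_{t=1}^{2K-2}R_{\ell_t,\ell_{t+1}}$ distinct lenses in $\cL_{n,n}$ come from paths that satisfy the assumptions of Lemma \ref{lem:essential}.
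\end{lemma}

\begin{proof}
It is enough to treat $d=1$. Choose any compact paths $r_1,\ldots,r_{2K-2}$ of the given sizes, and take $Z_1,\ldots,Z_{2K-1}$ from Lemma \ref{lem:chain}. Consider the time series
\begin{align*}
x &= (0,\ 4,\ \varepsilon Z_2,\ 4,\ \varepsilon Z_4,\ \ldots,\ 4,\ \varepsilon Z_{2K-2},\ 4,\ 0),\\
y &= (0,\ 3+\sigma,\ \varepsilon Z_1,\ 4,\ \varepsilon Z_3,\ \ldots,\ 4,\ \varepsilon Z_{2K-1},\ 3,\ 0)
\end{align*}
of lengths $m'$ and $n'$. Call the displayed entries $4$, $3+\sigma$, and $3$ \emph{peaks}. Then $x$ has $K$ peaks. The series $y$ has $K+1$ peaks, namely two outer and $K-1$ inner ones.

First let $\varepsilon=\sigma=0$, and consider a warping path of cost at most $10$. It never aligns a $4$ with a $0$. So each peak of $x$ is aligned with exactly one element, which is a peak of $y$, and each inner peak of $y$ is aligned with exactly one element, which is a peak of $x$. An outer peak of $y$ cannot be aligned with two peaks of $x$, as this costs at least $1+9+1$. So exactly one outer peak of $y$ is not aligned with a peak of $x$. It contributes at least $9$ and the other outer peak at least $1$. Hence each of the two is aligned with a single element, and the path is of one of two types:
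\begin{enumerate}
\itemsep0em
\item Peak $k$ of $x$ is aligned with peak $k+1$ of $y$ for all $k$, and the first element of $x$ is aligned with everything before peak $2$ of $y$. Between the peaks, $\varepsilon Z_{2k}$ is aligned with $\varepsilon Z_{2k+1}$.
\item Peak $k$ of $x$ is aligned with peak $k$ of $y$ for all $k$, and the last element of $x$ is aligned with everything after peak $K$ of $y$. Between the peaks, $\varepsilon Z_{2k}$ is aligned with $\varepsilon Z_{2k-1}$.
\end{enumerate}
In both types, the cells that align two peaks are entered and left diagonally, and the only freedom is the choice of the warping paths between them. All these paths cost exactly $10$.

For small $\varepsilon>0$ and small $|\sigma|$, every optimal path is therefore of one of the two types. By Lemma \ref{lem:chain}, the first type has a unique cheapest member $p$, which uses $r_2,r_4,\ldots,r_{2K-2}$. The second type has a unique cheapest member $q$, which uses the transposes of $r_1,r_3,\ldots,r_{2K-3}$. For a constant $\gamma$ independent of $\varepsilon$ and $\sigma$, we have
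\[
C_p-C_q = (3+\sigma)^2+1-(1-\sigma)^2-9+\gamma\varepsilon^2 = 8\sigma+\gamma\varepsilon^2.
\]
With $\sigma=-\gamma\varepsilon^2/8$ and $\varepsilon$ small, we obtain $\cP_*(x,y)=\{p,q\}$.

The paths $p$ and $q$ are compact and share only their end cells. Their lens determines all $r_t$. In the matrix of $C_p-C_q$, the submatrix indexed by the first three peaks of $x$ and the first three peaks of $y$ is triangular with non-zero diagonal. So the rank is at least three. Finally, use Lemma \ref{lem:concat} to append a pair of lengths $n-m'$ and $n-n'$ whose optimal path is unique and compact. This does not change the lens.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uni}]
We may assume that $n$ is large. In Lemma \ref{lem:wind}, take
\[
\ell_t = h+\min\{t,2K-t\}^2
\]
with an integer $h \geq 0$. The squares have sum $(2K^3+K)/3$ and alternating sum $\pm K$. Hence both $m'$ and $n'$ equal $K^3/3+Kh+O(K+h)$.

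Choose $K$ maximal such that $m',n'<n$ holds for $h=0$. Then $K=\Theta(n^{1/3})$ and $n-K^3/3=O(K^2)$. Next choose $h$ maximal such that $m',n'<n$ still holds. Then $h=O(K)$, both $m'$ and $n'$ equal $n-O(K)$, and
\[
\sum_{t=1}^{2K-2}(\ell_t+\ell_{t+1}) = 4n-O(K).
\]
Since $|\ell_t-\ell_{t+1}| \leq 2\sqrt{\ell_t+\ell_{t+1}}$, Lemma \ref{lem:R} gives
\[
\prod_{t=1}^{2K-2}R_{\ell_t,\ell_{t+1}} \geq \tau^{4n-O(K)}\Bigl(\frac{c_1}{\sqrt{2n}}\Bigr)^{2K-2} = \tau^{4n}\exp\bigl(-O(n^{1/3}\log n)\bigr).
\]
By Lemmas \ref{lem:wind} and \ref{lem:essential}, at least this many tie forms are essential and distinct up to sign. The limit follows from the upper bounds in Theorem \ref{thm:exact} and Proposition \ref{prop:count}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:degree}]
The product of the forms in a smallest cover vanishes on $\cN$ and has degree $2D^*$. Conversely, the lens forms to which Lemma \ref{lem:essential} applies are irreducible and pairwise non-proportional. Their product divides every polynomial that vanishes on $\cN$. For $d \geq 4$ there are $\Lambda_{n,n}$ of them by Theorem \ref{thm:realize}. For every $d$ there are $\tau^{4n-o(n)}$ of them by the preceding proof.
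\end{proof}

\end{document}
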